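# Counting and measuring groups of random regression coefficients under arbitrary correlation of the predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Supervised clustering methods such as the OSCAR describe a regression by a few groups of coefficients of equal magnitude. This paper asks when the data can reveal the number, magnitudes and sizes of such groups. The coefficients are independent draws from a bounded symmetric distribution, the errors are normal with known variance, and the predictors may be correlated in any way. The answer is given by the sums $N_k=\sum_{i,j}H_{ij}^k$, where $H$ is the shrinkage matrix of ridge regression. For every design, the $k$th cumulant of the coefficients is estimated at rate $N_k^{-1/2}$. Suppose further that individual effects are weak, with squared marginal signal-to-noise ratios $o(1/\log p)$ for $p$ predictors. Then $G$ groups can be estimated consistently if and only if $N_{4G}\to\infty$, and the hypothesis of at most $G$ groups can be tested consistently if and only if $N_{4G+2}\to\infty$. For independent normal predictors and a fixed overall signal level, the thresholds are sample sizes of order $p^{1-1/(4G)}$ and $p^{1-1/(4G+2)}$. Finally, with no condition on the design or the strength of the effects, every bounded symmetric coefficient distribution can be estimated consistently if and only if $N_k\to\infty$ for all even $k$.

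**Key words:** Correlation; Cumulant; Empirical Bayes; Fisher information; Number of groups; Ridge regression; Supervised clustering.

## 1. Introduction

A regression with many correlated predictors is easier to interpret if its coefficients fall into a few groups. The OSCAR of Bondell and Reich (2008) produces such a description. It sets some coefficients to zero, ties others in magnitude, and measures complexity by the number of distinct nonzero magnitudes. An investigator who receives this output will want to know whether the groups are a feature of the population or only of the penalty. The question is hardest in genomic studies, where predictors outnumber observations and each effect is small.

Theory for supervised clustering has concentrated on recovering the membership of every predictor (Shen and Huang, 2010; Ke, Fan and Wu, 2015; Wang et al., 2022). This requires effects large enough to be told apart individually. The number of groups, their magnitudes and their sizes are instead properties of the distribution of the coefficients, and may be accessible with much less data.

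For orthogonal predictors, estimating this distribution is the normal mixture problem. Moments then identify the number of components (Lindsay, 1989), give optimal rates (Heinrich and Kahn, 2018; Wu and Yang, 2020), and describe the Hellinger distance (Doss et al., 2023). For correlated predictors, Mukherjee, Sen and Sen (2023) and Fan et al. (2023) give sufficient conditions for the consistency of likelihood methods. The closest work is a preprint of Fan et al. (2026), cited here from memory. It uses recursive moment equations to estimate the distribution from $n\ge p^{1-o(1)}$ observations for a broad class of correlated designs, and shows that this sample size is needed. Power sums of a projection matrix appear in classical estimates of error cumulants from residuals (Anscombe, 1961; McCullagh and Pregibon, 1987), and O'Connor et al. (2019) use fourth powers of correlations to estimate the kurtosis of genetic effects. Thus neither the use of moments nor the possibility of $n=o(p)$ is new here.

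The contribution of this paper is a criterion that is both necessary and sufficient, and that applies to the individual design whatever its correlations. The main difficulty is necessity. With highly correlated predictors the signal can dominate the noise in some directions, so the noise cannot be relied on to hide a difference between two coefficient distributions. Grouped coefficients are discrete, so they provide no smoothness of their own. The response can also be detectably non-normal, which rules out comparison with a normal limit. These obstacles are overcome by an integration by parts formula for discrete coefficients that uses only a small share of the noise.

Section 2 defines the criterion and gives matching bounds on the information in a design. Section 3 applies them to the groups, and Section 4 works out examples. Proofs are in the appendices.

## 2. The information in a design

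### 2.1 *Formulation*

Let $X=[x_1\ \dots\ x_p]$ be a fixed $n\times p$ matrix, and suppose that

$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I),\qquad \beta_1,\dots,\beta_p\ \text{independent with distribution }F\text{ on }[-1,1],\tag{1}$$

with $\beta$ independent of $\epsilon$. The error standard deviation and the bound on the coefficients are taken as known and are absorbed into $X$. Write $P_F$ for the distribution of $y$, and $\mu_k(F)$ and $\kappa_k(F)$ for the moments and cumulants of $F$.

Some assumption on the arrangement of the coefficients is needed for a fixed design with $p>n$. Otherwise, adding a null vector of $X$ can change the groups without changing the data. Model (1) says that the memberships cannot be predicted from $X$.

As in the OSCAR, groups are defined by magnitude. Let $\mathcal F_G$ be the set of symmetric distributions on $[-1,1]$ with at most $G$ distinct nonzero magnitudes. Any mass at zero corresponds to the unimportant variables.

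Define

$$\Sigma=I+XX^T,\qquad H=X^T\Sigma^{-1}X,\qquad N_k=\sum_{i,j=1}^pH_{ij}^k.\tag{2}$$

The ridge estimate $u=X^T\Sigma^{-1}y$ has conditional mean $H\beta$. Each $N_k$ is nonnegative, and $N_2\ge N_4\ge\cdots$ because $|H_{ij}|\le1$. Let $N_k(\tau)$ be defined in the same way with $\Sigma_\tau=I+\tau^2XX^T$ in place of $\Sigma$. It is the squared length of the tensor $\sum_j(\Sigma_\tau^{-1/2}x_j)^{\otimes k}$, so

$$N_k\le N_k(\tau)\le\tau^{-2k}N_k,\qquad 0<\tau\le1.\tag{3}$$

Finally, let $\eta=\max_j\|x_j\|$. A sequence of designs has *weak effects* if

$$\eta^2\log(2p)\to0.\tag{4}$$

This condition does not involve the correlations. Suppose the predictors have mean square one and the coefficients are bounded by $(\lambda/p)^{1/2}$ error standard deviations, with $\lambda$ fixed. Then $\eta^2=\lambda n/p$, and (4) means $n=o(p/\log p)$.

Remark: Under (4), memberships cannot be recovered. Given $\beta$, replacing $\beta_j$ by zero changes the distribution of $y$ by at most $\eta$ in total variation. Hence no rule identifies the group of predictor $j$ with probability exceeding the largest group proportion, counting zero as a group, by more than $\eta$.

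### 2.2 *Estimating the cumulants*

Put $r_{im}=\sum_jH_{ij}^m$ and $d_i=H_{ii}-r_{i2}$. The cumulant generating function of $u_i$ is $d_it^2/2+\sum_m\kappa_mr_{im}t^m/m!$. For trial values $c_1,\dots,c_k$, set

$$Z_k(c_1,\dots,c_k)=\sum_{i=1}^p\frac{d^k}{dt^k}\exp\Big\{tu_i-\frac{d_it^2}{2}-\sum_{m=1}^k\frac{c_mr_{im}t^m}{m!}\Big\}\Big|_{t=0}.\tag{5}$$

This has mean zero at the true cumulants, and is linear in $c_k$ with slope $-N_k$. The estimates are therefore defined in turn by

$$\hat\kappa_k=Z_k(\hat\kappa_1,\dots,\hat\kappa_{k-1},0)/N_k,$$

with $\hat\kappa_k=0$ if $N_k=0$. If $F$ is known to be symmetric, the odd cumulants are set to zero instead. For fixed $k$ this takes $O(p^2)$ operations once $H$ and $u$ are available.

**Theorem 1.** *For each $k\ge1$ and $\alpha\in(0,1)$ there is a constant $C(k,\alpha)$ such that, for every design and every $F$ in (1),*

$$\Pr\big\{\sqrt{N_k}\,|\hat\kappa_k-\kappa_k(F)|>C(k,\alpha)\big\}\le\alpha.$$

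*The same holds if $\beta$ is a fixed list of $p$ numbers in $[-1,1]$, put in uniformly random order and given independent random signs, and $F$ is the symmetrized empirical distribution of the list.*

### 2.3 *A matching bound*

Let $F_0$ and $F_1$ be distributions on $[-1,1]$ with variances at least $v>0$. Let $F_t=(1-t)F_0+tF_1$, with variance $\tau_t^2$, and let $\mathcal I(t)$ be the Fisher information about $t$ in $y$. Put

$$\nu_m=\mu_m(F_1)-\mu_m(F_0),\qquad \delta=\sup_m2^{-m}|\nu_m|.$$

**Theorem 2.** *Let $k\ge2$ be even and $0<t<1$.*

*(a) There are $c,C>0$, depending only on $k$ and $v$, such that every design with $\eta^2\log(2p)\le c$ satisfies*

$$\sqrt{\mathcal I(t)}\le C\Big\{\sum_{m<k}\sqrt{N_m}\,\Big|\frac{d}{dt}\kappa_m(F_t)\Big|+\delta\sqrt{N_k}\Big\}.$$

*(b) Fix $F_0,F_1,t$ with $\nu_1=\dots=\nu_{k-1}=0$. Along any sequence of nonzero designs with weak effects,*

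$$\mathcal I(t)/N_k(\tau_t)\to\nu_k^2/k!.$$

Thus $N_k$ is the effective sample size for the $k$th cumulant. For grouped coefficients this determines the Hellinger distance $h(F,F')=\{\int(\sqrt{dP_F}-\sqrt{dP_{F'}})^2\}^{1/2}$ up to constants.

**Theorem 3.** *Let $F,F'\in\mathcal F_G$ have variances at least $v>0$, and put*

$$D=\max_{k=2,4,\dots,4G}\sqrt{N_k}\,|\mu_k(F)-\mu_k(F')|.$$

*There are $c,C>0$, depending only on $G$ and $v$, such that every design with $\eta^2\log(2p)\le c$ satisfies*

$$c\min(1,D)\le h(F,F')\le C\min(1,D).$$

Remark: No bound on the eigenvalues of $X^TX$ is assumed. Example 3 below shows that the restriction on $\eta$ in Theorem 3 has the best possible order.

## 3. Counting and measuring the groups

### 3.1 *Procedures*

Throughout this section $F$ is symmetric. Convert the estimated cumulants to moments $\hat\mu_k$ and truncate these to $[0,1]$. By Theorem 1 and the ordering of the even $N_k$,

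$$\max_{m\le k}|\hat\mu_m-\mu_m(F)|=O_p(N_k^{-1/2})\qquad\text{for even }k,\tag{6}$$

uniformly in $X$ and $F$. To estimate the groups, choose $\hat F\in\mathcal F_G$ to minimize $\max_{m\le4G}|\hat\mu_m-\mu_m(\hat F)|$.

To test their number, consider

$$\Delta_G(F)=\min_{\theta\in[0,1]^G}\int b^2\prod_{g=1}^G(b^2-\theta_g^2)^2\,dF(b),$$

which vanishes exactly when $F\in\mathcal F_G$. The integral is a linear combination of moments of order at most $4G+2$, with bounded coefficients. Substituting $\hat\mu_m$ gives an estimate $\hat\Delta_G$ with error $O_p(N_{4G+2}^{-1/2})$. Consequently the test that rejects when

$$\sqrt{N_{4G+2}}\,\hat\Delta_G>C'(G,\alpha)\tag{7}$$

has level $\alpha$ over $\mathcal F_G$ for every design, for a suitable constant $C'(G,\alpha)$.

### 3.2 *Exact thresholds*

Call $F^\circ\in\mathcal F_G$ *regular* if it has positive mass at zero and exactly $G$ nonzero magnitudes, all less than one. Let $F^w$ be the mixture that gives weight $1-w$ to $F^\circ$ and weight $w/2$ to each of $\pm1$. It contains one additional group, of proportion $w$. Consistency of an estimator refers to weak convergence in probability.

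**Theorem 4.** *Fix $G\ge1$, and consider model (1) with symmetric $F$ along any sequence of designs with weak effects.*

*(a) There is an estimator that is consistent at every $F\in\mathcal F_G$ if and only if $N_{4G}\to\infty$. In that case $\hat F$ estimates the vector of magnitudes and proportions of a regular $F^\circ$ with error $O_p(N_{4G}^{-1/2})$. No estimator has error of smaller order uniformly near $F^\circ$.*

*(b) There is a test of $F\in\mathcal F_G$ whose error probability tends to zero at every fixed symmetric $F$ if and only if $N_{4G+2}\to\infty$.*

*(c) For each regular $F^\circ$ there is $w_0>0$ such that the following holds for any sequence $w\in(0,w_0]$. If $w\sqrt{N_{4G+2}}\to\infty$, the power of (7) at $F^w$ tends to one. If $w\sqrt{N_{4G+2}}\to0$, every test of level $\alpha$ over $\mathcal F_G$ has power at most $\alpha+o(1)$ at $F^w$.*

*Weak effects are needed only for the impossibility statements.*

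Remark: If $N_{4G}\to\infty$ while $N_{4G+2}\to0$, a model with $G$ groups can be fitted consistently but cannot be checked. This limitation applies to the number of groups reported by the OSCAR or by any other procedure, however it is tuned.

### 3.3 *An unrestricted distribution*

When the number of groups is not bounded, the condition on the effects can be dropped.

**Theorem 5.** *Consider model (1) along any sequence of designs. There is an estimator that is consistent at every symmetric $F$ on $[-1,1]$ if and only if $N_k\to\infty$ for every even $k$.*

## 4. Examples

In the first two examples $\lambda>0$ is fixed, $n\to\infty$, $n=o(p/\log p)$, and $k\ge4$ is even.

**Example 1.** Let the rows of $X$ be independent $N(0,\lambda R/p)$, where $R$ is a correlation matrix with largest eigenvalue $O(p/n)$. Put

$$L_k=(n/p)^k\sum_{i,j}R_{ij}^k.$$

Appendix D shows that (4) holds in probability, and that

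$$L_k/N_k=O_p(1),\qquad N_k=O_p(L_k+n^2/p^2).\tag{8}$$

The two consistency criteria of Theorem 4 therefore hold with $L_k$ in place of $N_k$. For independent predictors, $L_k=n^k/p^{k-1}$. For independent blocks of $m\le p/n$ predictors with a fixed positive correlation within blocks, $L_k$ is larger by a factor of order $m$. Table 1 gives the resulting thresholds.

Table 1: *Consistency is possible exactly when the ratio of $n$ to the entry tends to infinity.*

| Predictors | Estimating $G$ groups | Testing for at most $G$ groups |
|---|---|---|
| Independent | $p^{1-1/(4G)}$ | $p^{1-1/(4G+2)}$ |
| Correlated in blocks of size $p/n$ | $p^{1-1/(4G-1)}$ | $p^{1-1/(4G+1)}$ |

Correlation can thus reduce the sample size required. The second row is the best possible among designs with $\eta^2=O(n/p)$, since $N_k\le\eta^{2(k-2)}N_2$ and $N_2\le n$.

For independent predictors, the coefficients need not be random. The distribution of $X$ and the procedures of Section 3.1 are unchanged by permuting columns and changing their signs. By the second part of Theorem 1, the bound (6) and the level of (7) hold for every fixed $\beta\in[-1,1]^p$, with $F$ its symmetrized empirical distribution. Conversely, a test that is valid for all fixed $\beta$ with at most $G$ groups is valid over $\mathcal F_G$, so Theorem 4(c) bounds its average power.

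**Example 2.** Take $B\le n$ orthogonal vectors of length $\eta$ and repeat each $m=p/B$ times. Then

$$N_k=Bm^2\{\eta^2/(1+m\eta^2)\}^k.$$

With $\eta^2=\lambda n/p$ this is of order $B^{k-1}/p^{k-2}$, whatever the sample size. Very large blocks therefore destroy the information, and further observations do not restore it while (4) holds. Here the largest eigenvalue of $X^TX$ is $\lambda n/B$, which may be unbounded.

**Example 3.** In the design of Example 2, take $B=m=\sqrt p$ and $\eta^2=100/\log p$. Let $F$ give masses $1/4,1/2,1/4$ to $-1,0,1$, and let $F'$ be uniform on $\pm2^{-1/2}$. Both lie in $\mathcal F_1$ and have variance $1/2$. Since $N_4\le p^{-1/2}$, the quantity $D$ in Theorem 3 tends to zero.

Now let $y_1,\dots,y_B$ be the coordinates of $y$ along the $B$ directions. The average of $\cos(2\pi y_b/\eta)$ has standard deviation at most $p^{-1/4}$. Its mean is $e^{-2\pi^2/\eta^2}\ge p^{-1/5}$ under $F$, and at most $|\cos(\sqrt2\pi)|^m$ in absolute value under $F'$. The two distributions are therefore distinguished with error tending to zero. Theorem 3 fails when $\eta^2\log p$ is a large constant, because the lattice on which the coefficients lie becomes visible.

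## 5. Discussion

The sums $N_k$ depend only on the scaled design, so they can be computed before the response is collected. Under model (1) with symmetric coefficients and weak effects, they determine how many groups a study can measure and how many it can verify. Both tasks can be possible when no predictor can be assigned to its group.

The results treat $G$ as fixed, the constants may grow quickly with it, and finite-sample performance has not been studied. Unknown error variance and memberships that depend on the correlations are not covered. Theorems 1 and 2 allow asymmetric distributions, but the later results use symmetry, since the odd $N_k$ can vanish by cancellation. For finitely many groups and strong effects, Example 3 shows that arithmetic properties matter as well. A complete description of that regime remains open.

## Appendix A

Tensors carry the Euclidean inner product, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Constants $c$ and $C$ never depend on $n$, $p$ or $X$.

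For a random vector $U$, define the Wick tensors

$$\mathcal W_l(U)=\nabla_z^l\big\{e^{z^TU}/Ee^{z^TU}\big\}\big|_{z=0}.$$

They have mean zero for $l\ge1$, and $\mathcal W_l(AU+a)=A^{\otimes l}\mathcal W_l(U)$. For the fixed list in Theorem 1, the denominator is still computed under (1).

**Lemma 1.** *Let $\xi$ have independent coordinates, each standard normal or bounded by a constant. Then $\|\langle\Theta,\mathcal W_l(\xi)\rangle\|_2\le C\|\Theta\|$ for every tensor $\Theta$, where $C$ depends only on $l$ and the bound. The same holds for $\xi=(\beta,\epsilon)$ with the fixed list of Theorem 1.*

*Proof.* The entry of $\mathcal W_l(\xi)$ at a tuple $J$ is a product, over the distinct indices $j$ in $J$, of polynomials in $\xi_j$. These have mean zero, degree at most $l$ and bounded coefficients. Under independence, entries with different index sets are orthogonal. At most $l^l$ tuples share an index set, which proves the first claim.

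For the list $b_1,\dots,b_p$, consider $E\prod_{a=1}^rg_a(\beta_{j_a})$, where the indices are distinct, the $g_a$ are bounded, and $s$ of them have mean zero under $F$. Averaging over signs replaces each $g_a$ by its even part. The expectation is then the average of $\prod_ag_a(b_{i_a})$ over distinct $i_1,\dots,i_r$.

By inclusion and exclusion, the corresponding sum is a fixed linear combination, over partitions of $\{1,\dots,r\}$, of products of the block sums $\sum_i\prod_{a\in\text{block}}g_a(b_i)$. A partition contributes nothing if a mean-zero function is alone in its block. Every other partition has at most $r-s/2$ blocks. The expectation is therefore $O(p^{-s/2})$.

By the triangle inequality, it suffices to treat tuples with a given number of distinct coefficient indices. Entries with different sets of error indices remain orthogonal. Given $J$, there are $O(p^s)$ tuples $J'$ with the same error indices and $s$ new coefficient indices. For each, the product of the two entries has $2s$ unshared mean-zero factors, so its expectation is $O(p^{-s})$. The second moment matrix of the entries thus has bounded absolute row sums, and hence bounded operator norm. ∎

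*Proof of Theorem 1.* Put $a_j=\Sigma^{-1/2}x_j$, $Y=\Sigma^{-1/2}y$ and $S_m=\sum_ja_j^{\otimes m}$. Then

$$u_i=a_i^TY,\qquad r_{im}=\langle S_m,a_i^{\otimes m}\rangle,\qquad d_i=a_i^T\Sigma^{-1}a_i,\qquad\|S_m\|^2=N_m.$$

Also $Y=A(\beta,\epsilon)$, where $A=\Sigma^{-1/2}[X\ \ I]$ has orthonormal rows. Lemma 1 gives

$$\|\langle T,\mathcal W_l(Y)\rangle\|_2\le C\|T\|.\tag{9}$$

Let $\gamma_m=c_m-\kappa_m(F)$. Up to order $t^k$, the exponential in (5) is the product of $e^{tu_i}/Ee^{tu_i}$ and $\exp(-\sum_m\gamma_mr_{im}t^m/m!)$. Expanding both factors and summing over $i$ yields

$$Z_k(c)=\sum\frac{(-1)^s\,k!\,\gamma_{m_1}\cdots\gamma_{m_s}}{l!\,s!\,m_1!\cdots m_s!}\big\langle S_k,\ \mathcal W_l(Y)\otimes S_{m_1}\otimes\dots\otimes S_{m_s}\big\rangle.\tag{10}$$

The sum is over $l,s\ge0$ and $m_1,\dots,m_s\ge1$ with $l+m_1+\dots+m_s=k$.

One term is $-\gamma_kN_k$. By the Cauchy–Schwarz inequality, each other term is a constant times

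$$\prod_{a=1}^s\big(\gamma_{m_a}\sqrt{N_{m_a}}\big)\cdot\langle T,\mathcal W_l(Y)\rangle,\tag{11}$$

where every $m_a<k$ and $T$ is a nonrandom tensor with $\|T\|\le\sqrt{N_k}$.

Now take $c_m=\hat\kappa_m$, and suppose inductively that $\gamma_m\sqrt{N_m}=O_p(1)$ for $m<k$, uniformly in $X$ and $F$. If $N_k=0$, or if $\kappa_k$ is known to vanish, there is nothing to prove. Otherwise $Z_k(c)=0$, and (9)–(11) give $\gamma_kN_k=O_p(\sqrt{N_k})$, again uniformly. ∎

## Appendix B

This appendix proves Theorem 2. Assume $X\ne0$. Fix $t$, and let $\mu$ and $\tau^2\ge v$ be the mean and variance of $F_t$. Put

$$M(z)=\int e^{bz}\,dF_t(b),\qquad V(z)=\int e^{bz}\,d(F_1-F_0)(b),\qquad z_j=\mathrm i\,\omega^Tx_j.$$

The characteristic function of $y$ is $\phi(\omega)=e^{-\|\omega\|^2/2}\prod_jM(z_j)$, with derivative

$$\partial_t\phi(\omega)=e^{-\|\omega\|^2/2}\sum_jV(z_j)\prod_{i\ne j}M(z_i).\tag{12}$$

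Say that a random variable $W$ *represents* a function $\psi$ if $E(We^{\mathrm i\omega^Ty})=\psi(\omega)$ for all $\omega$. The score represents $\partial_t\phi$. By uniqueness of Fourier transforms, any $W$ that represents $\partial_t\phi$ has the score as its conditional mean given $y$. Hence

$$\mathcal I(t)\le EW^2.\tag{13}$$

This is the familiar data processing principle for Fisher information (see Zamir, 1998). The task is to construct a small $W$.

### B.1 *Three tools*

For an entire function $g(z)=\sum g_mz^m$ with real coefficients, use the norm of Bargmann (1961),

$$|g|_\rho^2=\sum_mm!\,g_m^2\rho^{2m}=E|g(\rho\zeta)|^2,$$

where $\zeta$ is standard complex normal. For $e\sim N(0,sI)$ and $\|x\|\le\rho\sqrt s$, define

$$g[x,e]=\sum_mg_m\Big(\frac{\|x\|}{\sqrt s}\Big)^m\mathrm{He}_m\Big(\frac{x^Te}{\sqrt s\,\|x\|}\Big),$$

where $\mathrm{He}_m$ are the Hermite polynomials and $g[0,e]=g_0$. Their orthogonality, and the identity $E\{\mathrm{He}_m(Z)e^{\mathrm iaZ}\}=(\mathrm ia)^me^{-a^2/2}$ for standard normal $Z$, give

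$$\|g[x,e]\|_2\le|g|_\rho,\qquad E\big(g[x,e]\,e^{\mathrm i\omega^Te}\big)=g(\mathrm i\omega^Tx)\,Ee^{\mathrm i\omega^Te}.\tag{14}$$

The next lemma permits division by a function that may have zeros, with an exponentially small remainder.

**Lemma 2.** *Let $U$ and $\Psi$ be entire with real coefficients. Suppose $|U(z)|\le\delta e^{2|z|}$, $|\Psi(z)|\le e^{|z|}$ and $|\Psi(0)|\ge\sqrt v$. There are $c,C>0$, depending only on $v$ and $k$, such that for $0<\rho\le c$ one can write $U=\Psi Q+R$ as follows.*

*(i) $Q=\sum Q_mz^m$ is a Taylor polynomial of $U/\Psi$ of order at least $k$. For $l\le k$, one has $|Q_l|\le C\delta$, and $Q^{[l]}(z)=\sum_{m\ge l}Q_mz^{m-l}$ satisfies $|Q^{[l]}|_\rho\le|Q_l|+C\delta\rho$.*

*(ii) $|gR|_\rho\le C\delta e^{-c/\rho^2}$ whenever $g$ is entire with real coefficients and $|g(z)|\le e^{2|z|}$.*

*Proof.* By Cauchy's estimate, $|\Psi|\ge\sqrt v/2$ on a disc $|z|\le r$, where $r\le1$ depends only on $v$. The $m$th Taylor coefficient of $U/\Psi$ is therefore at most $C\delta r^{-m}$ in absolute value. Truncate the series at $L=\lfloor r^2/(8e^2\rho^2)\rfloor$. For $m\le L$, successive terms of $\sum m!(\rho/r)^{2m}$ have ratio at most $1/2$. This gives (i).

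For $|z|\le r/2$, the Taylor remainder gives $|R(z)|\le C\delta(|z|/r)^{L+1}$. For $|z|>r/2$, one has $|Q(z)|\le C\delta(2|z|/r)^L$. In both cases

$$|R(z)|\le C\delta e^{2|z|}(2|z|/r)^L.$$

The Cauchy–Schwarz inequality and $E|\zeta|^{4L}=(2L)!\le(2L)^{2L}$ now give

$$|gR|_\rho^2\le C\delta^2(8L\rho^2/r^2)^L\le C\delta^2e^{-2L},$$

which is (ii). ∎

**Lemma 3.** *Let $B$ have orthonormal rows and columns $b_j$ with $\|b_j\|^2\le2\eta^2$. Put $\mathcal B=B^{\otimes m}$, and let $\Pi$ be the coordinate projection onto tuples with a repeated index. Then $\|\Pi\mathcal B^TT\|\le m\eta\|T\|$. If $m\eta<1$, there is $\Theta$, linear in $T$, with*

$$\Pi\Theta=0,\qquad\mathcal B\Theta=T,\qquad\|\Theta\|^2\le\|T\|^2/(1-m^2\eta^2).$$

*Proof.* Since $\sum_jb_jb_j^T=I$, one has $\sum_jb_jb_j^T\otimes b_jb_j^T\preceq2\eta^2I$. Tuples that agree in two given positions therefore contribute at most $2\eta^2\|T\|^2$ to $\|\mathcal B^TT\|^2$. Summing over pairs of positions gives the first claim. It follows that $\mathcal E=\mathcal B(I-\Pi)\mathcal B^T\succeq(1-m^2\eta^2)I$. Take $\Theta=(I-\Pi)\mathcal B^T\mathcal E^{-1}T$. ∎

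### B.2 *Integration by parts*

Fix $0<s\le1/(2k+2)$, and put $s_*=1-(k+1)s$ and $\rho=\eta/\sqrt s$. Split the error into independent parts,

$$\epsilon=e_0+e_1+\dots+e_k+e_*,\qquad e_l\sim N(0,sI),\quad e_*\sim N(0,s_*I).$$

For $\eta\le1$, the longest column has $H_{jj}\ge\eta^2/(1+p\eta^2)$, so $N_k\ge\{\eta^2/(2p)\}^k$. Once $\eta^2\log(2p)$ is below a constant depending only on $k,v,s$, it follows that $k\eta\le1/2$, that Lemma 2 applies, and that

$$p\,e^{-c/\rho^2}\le\rho\min(1,\sqrt{N_k}).\tag{15}$$

Let $\Sigma_*=s_*I+\tau^2XX^T$. For a tensor $T$ of order $m$, write $\|T\|_*=\|(\Sigma_*^{-1/2})^{\otimes m}T\|$.

**Lemma 4.** *For each tensor $T$ of order $m$, $1\le m\le k$, there is a random variable $W(T)$, linear in $T$ and not involving $e_0$, such that*

$$E\big\{W(T)e^{\mathrm i\omega^T(y-e_0)}\big\}=\langle T,(\mathrm i\omega)^{\otimes m}\rangle\,Ee^{\mathrm i\omega^T(y-e_0)},\qquad\|W(T)\|_2\le(1+C\rho)\sqrt{m!}\,\|T\|_*.$$

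*Here the pairing is bilinear.*

*Proof.* Split each coordinate of $e_*$ into independent normal parts of variance at most $\eta^2$. Then

$$X(\beta-\mu\mathbf 1)+e_*=\sum_{j=1}^q\xi_jv_j,$$

where $\xi_j=(\beta_j-\mu)/\tau$ and $v_j=\tau x_j$ for $j\le p$, and the remaining $\xi_j$ are standard normal. Since $\sum v_jv_j^T=\Sigma_*\succeq I/2$, Lemma 3 applies to $B=\Sigma_*^{-1/2}[v_1\ \dots\ v_q]$. It gives coefficients $\Theta_J$, supported on tuples $J=(j_1,\dots,j_m)$ of distinct indices, with

$$T=\sum_J\Theta_J\,v_{j_1}\otimes\dots\otimes v_{j_m},\qquad\|\Theta\|\le(1+C\rho)\|T\|_*.$$

Apply Lemma 2, with $\delta=1$, to $U=\tau M$ and

$$\Psi(z)=\int\frac{b-\mu}{\tau}\cdot\frac{e^{bz}-1}{z}\,dF_t(b).$$

Here $\Psi(0)=\tau$ and $|\Psi(z)|\le e^{|z|}$. The result is $\tau M=\Psi K+R_1$, with $K(0)=1$ and $|K|_\rho\le1+C\rho$. For $l=1,\dots,m$ define

$$w_{lj}=\xi_jK[x_j,e_l]+\big(ze^{-\beta_jz}R_1\big)[x_j,e_l]\quad(j\le p),\qquad w_{lj}=\xi_j\quad(j>p).$$

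For $j\le p$, equation (14) gives

$$E\big\{w_{lj}e^{\mathrm i\omega^T(\beta_jx_j+e_l)}\big\}=z_j\{\Psi(z_j)K(z_j)+R_1(z_j)\}Ee^{\mathrm i\omega^Te_l}=\tau z_jM(z_j)\,Ee^{\mathrm i\omega^Te_l}.$$

Thus inserting $w_{lj}$ multiplies the characteristic function by $\mathrm i\omega^Tv_j$. The same holds for $j>p$ by normal integration by parts. Set

$$W(T)=\sum_J\Theta_J\prod_{l=1}^mw_{lj_l}.$$

Within each product the pairs $(\xi_{j_l},e_l)$ are independent, so the required identity follows.

To bound the norm, first omit the terms containing $R_1$. Given $e_1,\dots,e_m$, products with different index sets are orthogonal, and each set has $m!$ orderings. This part therefore has second moment at most $m!(1+C\rho)^{2m}\|\Theta\|^2$.

Next fix $a\ge1$ positions that carry an $R_1$ term, and fix their indices in one of at most $p^a$ ways. By Lemma 2(ii), the product of these factors has norm at most $(Ce^{-c/\rho^2})^a$. The sum over the remaining indices is independent of this product, and has norm at most $C\|\Theta\|$ by the preceding argument. By (15), all such terms together contribute at most $C\rho\|\Theta\|$. ∎

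### B.3 *Proof of Theorem 2*

Since $|V(z)|\le\delta e^{2|z|}$, Lemma 2 gives $V=MQ+R$. Near the origin $V/M=\partial_t\log M$, so $Q_0=0$ and $m!\,Q_m=d\kappa_m(F_t)/dt$ for $1\le m\le k$. Equation (12) becomes

$$\partial_t\phi=\phi\sum_{m<k}Q_m\sum_jz_j^m\;+\;\phi\sum_jz_j^kQ^{[k]}(z_j)\;+\;e^{-\|\omega\|^2/2}\sum_jR(z_j)\prod_{i\ne j}M(z_i).$$

By (14) and Lemma 4, the three terms are represented respectively by

$$W_1=\sum_{m=1}^{k-1}Q_mW\Big(\sum_jx_j^{\otimes m}\Big),\qquad W_2=W\Big(\sum_jQ^{[k]}[x_j,e_0]\,x_j^{\otimes k}\Big),\qquad W_3=\sum_j\big(e^{-\beta_jz}R\big)[x_j,e_0].$$

Because $\Sigma_*\succeq s_*\Sigma_\tau$, equation (3) gives $\|W_1\|_2\le C\sum_{m<k}|Q_m|\sqrt{N_m}$. Lemma 2(ii) and (15) give $\|W_3\|_2\le C\delta\rho\sqrt{N_k}$.

For $W_2$, condition on $e_0$ and apply Lemma 4 to obtain

$$EW_2^2\le(1+C\rho)^2\,k!\,s_*^{-k}\sum_{i,j}(x_i^T\Sigma_\tau^{-1}x_j)^k\,E\big\{Q^{[k]}[x_i,e_0]\,Q^{[k]}[x_j,e_0]\big\}.$$

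The $k$th powers are nonnegative because $k$ is even, and each expectation is at most $|Q^{[k]}|_\rho^2$. Hence

$$\|W_2\|_2\le(1+C\rho)\,s_*^{-k/2}\sqrt{k!\,N_k(\tau)}\,\big(|Q_k|+C\delta\rho\big).$$

Taking $s=1/(2k+2)$ and using (3) and (13) proves (a).

In (b), $W_1=0$ and $Q_k=\nu_k/k!$. For fixed $s$, condition (4) gives $\rho\to0$, so

$$\limsup\mathcal I(t)/N_k(\tau)\le s_*^{-k}\nu_k^2/k!.$$

Letting $s\to0$ gives the upper bound.

For the lower bound, put $T=\sum_j(\Sigma_\tau^{-1/2}x_j)^{\otimes k}$ and $Z=\langle T,\mathcal W_k(\Sigma_\tau^{-1/2}y)\rangle$, with the Wick tensor computed under $F_t$. Under $F_{t'}$ the first $k-1$ cumulants are unchanged, and the $k$th changes by $(t'-t)\nu_k$. Therefore $E_{t'}Z=(t'-t)\nu_kN_k(\tau)$.

Splitting the whole error into small parts as in Lemma 4, write $\Sigma_\tau^{-1/2}(y-Ey)=B\xi$, so that $Z=\langle\mathcal B^TT,\mathcal W_k(\xi)\rangle$. Tuples of distinct indices contribute at most $\sqrt{k!}\,\|T\|$ to $\|Z\|_2$. By Lemmas 1 and 3, the others contribute at most $C\eta\|T\|$. Since $\|T\|^2=N_k(\tau)$, the Cramér–Rao inequality gives

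$$\mathcal I(t)\ge\nu_k^2N_k(\tau)/(\sqrt{k!}+C\eta)^2.$$

This proves (b). ∎

## Appendix C

Two standard facts are used below. Total variation is at most $h$, and

$$h(F_0,F_t)\le\tfrac12\int_0^t\sqrt{\mathcal I(t')}\,dt'.\tag{16}$$

*Proof of Theorem 3.* For the upper bound, take $F_0=F$ and $F_1=F'$. Choose $2G+1$ distinct nodes in $[0,1]$ that include zero and all squared magnitudes of both distributions. On these nodes, $x^m$ agrees with its Newton interpolating polynomial of degree at most $2G$. The divided difference of order $j$ is at most $\binom mj\le2^m$. Hence

$$|\nu_{2m}|\le C\,2^m\max_{l\le4G}|\nu_l|\qquad\text{for all }m.\tag{17}$$

The odd $\nu_m$ vanish and the even $N_k$ decrease, so $\delta\sqrt{N_{4G}}\le CD$.

Moreover, $d\kappa_m(F_t)/dt$ vanishes for odd $m$. For even $m$ it is a linear combination of $\nu_2,\dots,\nu_m$ with bounded coefficients. Theorem 2(a) with $k=4G$ therefore gives $\sqrt{\mathcal I(t)}\le CD$. Now use (16) and $h\le\sqrt2$.

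For the lower bound, let $D_k=\sqrt{N_k}\,|\kappa_k(F)-\kappa_k(F')|$, and let $Z$ be (5) evaluated at the cumulants of $F$. Under $F$, it has mean zero and norm at most $C\sqrt{N_k}$. Suppose that $D'=\max_{m<k}D_m\le1$. Under $F'$, equations (9)–(11) give

$$|EZ|\ge\sqrt{N_k}\,(D_k-CD'),\qquad\|Z\|_2\le C\sqrt{N_k}\,(1+D_k).$$

By the Cauchy–Schwarz inequality, $|E_{F'}Z-E_FZ|\le h\,(2E_FZ^2+2E_{F'}Z^2)^{1/2}$. Consequently

$$D_k\le CD'+Ch(1+D_k).$$

If $h$ is below a small constant, induction gives $D_k\le Ch$ for all $k\le4G$. Moments are polynomials in cumulants and the even $N_k$ decrease, so $D\le Ch$. If $h$ exceeds that constant, the lower bound is immediate. ∎

*Proof of Theorem 4.* Parametrize the members of $\mathcal F_G$ near a regular $F^\circ$ by their squared magnitudes $t_g$ and proportions $w_g$. Then $\mu_{2l}=\sum_gw_gt_g^l$ for $l=1,\dots,2G$. The Jacobian of this map is nonsingular. Indeed, a left null vector would give a nonzero polynomial of degree at most $2G$ with a root at zero and a double root at each $t_g$. Thus $(\mu_2,\dots,\mu_{4G})$ are smooth local coordinates.

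(a) By (17), these moments determine a member of the compact set $\mathcal F_G$. If $N_{4G}\to\infty$, then (6) gives consistency of $\hat F$, and the local coordinates give its rate.

Conversely, change only the coordinate $\mu_{4G}$ of $F^\circ$, by a small amount $a$. The parameters move by an amount of order $a$, while Theorem 3 gives $h\le Ca\sqrt{N_{4G}}$. If $N_{4G}$ is bounded along a subsequence, a small fixed $a$ makes $h\le1/2$ there, which excludes consistency. If $N_{4G}\to\infty$, the choice $a=cN_{4G}^{-1/2}$ excludes a faster rate.

(c) A monic polynomial of degree $G$ cannot be uniformly small at $G+1$ fixed distinct points. Hence $\Delta_G(F^w)\ge cw$, and the statement about (7) follows from (6).

For small $w$, the local coordinates provide $\tilde F\in\mathcal F_G$ with the same moments as $F^w$ up to order $4G$. Its parameters are within $O(w)$ of those of $F^\circ$. The moments of $\tilde F$ and $F^w$ of orders $4G+2$ and $4G+4$ therefore differ by $O(w)$. Theorem 3, with $G+1$ in place of $G$, gives

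$$h(\tilde F,F^w)\le Cw\sqrt{N_{4G+2}},\tag{18}$$

which proves the bound on power.

(b) If $N_{4G+2}\to\infty$, reject when $\hat\Delta_G>N_{4G+2}^{-1/4}$. Otherwise, (18) with a small fixed $w$ gives a fixed null and a fixed alternative with $h\le1/2$ along a subsequence. ∎

*Proof of Theorem 5.* Suppose that every even $N_k$ diverges. Choose a symmetric $\hat F$ on $[-1,1]$ to minimize $\sum_k2^{-k}|\hat\mu_k-\mu_k(\hat F)|$. By (6), the value of this sum at the true $F$ tends to zero in probability. Every moment of $\hat F$ therefore converges, and $\hat F$ is consistent.

Conversely, suppose that $N_k$ is bounded along a subsequence for some even $k$. Let $\chi\ge0$ be a nonzero, smooth, even function supported inside $(-1/2,1/2)$, with $|\chi^{(k)}|\le1/2$. For $t\in[0,1]$, let $F_t$ be the distribution of a sum $b_0+b_1+\dots+b_k$ of independent variables. Here $b_0$ has density $1+t\chi^{(k)}$ on $[-1/2,1/2]$, and the others have density $f(b)=2k\cos^2(\pi kb)$ on $|b|\le1/(2k)$. These distributions are symmetric, are supported on $[-1,1]$, and have distinct $k$th moments.

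Write $\beta=\beta^0+\dots+\beta^k$ accordingly, and split $\epsilon=e_1+\dots+e_k$ with independent $e_l\sim N(0,I/k)$. Let $g_l$ have coordinates $-(f'/f)(\beta^l_j)$, and put

$$w_l=\Sigma^{-1/2}(Xg_l+ke_l).$$

The $w_l$ are independent. Since $f$ has finite Fisher information, $Ew_lw_l^T\preceq CI$. With $a_j=\Sigma^{-1/2}x_j$, integration by parts shows that inserting $a_j^Tw_l$ multiplies the characteristic function of $X\beta^l+e_l$ by $z_j$.

Let $\psi=\chi/(1+t\chi^{(k)})$, which is bounded. Because $\int\chi^{(k)}(b)e^{bz}db=z^k\int\chi(b)e^{bz}db$, the variable

$$W=\sum_j\psi(\beta_j^0)\prod_{l=1}^ka_j^Tw_l$$

represents $\partial_t\phi$. Therefore

$$\mathcal I(t)\le EW^2\le C\,E\sum_{i,j}\psi(\beta^0_i)\psi(\beta^0_j)H_{ij}^k\le CN_k.$$

By (16), a small fixed $t>0$ gives $h(F_0,F_t)\le1/2$ along the subsequence. No estimator is consistent at both $F_0$ and $F_t$. ∎

## Appendix D

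This appendix verifies Example 1. Chi-squared tail bounds give $\eta^2=O_p\{(n+\log p)/p\}$, so (4) holds in probability.

For an $n\times p$ standard normal matrix $Z$, the Chevet–Gordon inequality (Gordon, 1985) gives $E\|ZR^{1/2}\|_{\rm op}\le\sqrt{\operatorname{tr}R}+\sqrt{n\|R\|_{\rm op}}$. Hence $\|X\|_{\rm op}=O_p(1)$. With $\Gamma=X^TX$, the tensor argument used for (3) gives

$$(1+\|X\|_{\rm op}^2)^{-k}\sum_{i,j}\Gamma_{ij}^k\le N_k\le\sum_{i,j}\Gamma_{ij}^k.$$

Each $\Gamma_{ij}$ is a sum of $n$ independent terms, and $E\Gamma_{ij}^k\le C(n/p)^k(R_{ij}^k+n^{-k/2})$. Summing gives the upper bound in (8).

For the lower bound, Hölder's inequality gives

$$\sum_{i,j}\Gamma_{ij}^k\ge\Big(\sum_{i,j}R_{ij}^{k-1}\Gamma_{ij}\Big)^k\Big/\Big(\sum_{i,j}R_{ij}^k\Big)^{k-1}.$$

The matrix with entries $R_{ij}^{k-1}$ is positive semidefinite. The sum in the numerator is thus a sum of $n$ independent nonnegative normal quadratic forms, each with variance at most twice its squared mean. It equals $\{1+o_p(1)\}(\lambda n/p)\sum R_{ij}^k$, which completes (8).

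The distribution of $X$ does not depend on $F$, and the bounds of Appendix C are uniform in $X$. They may therefore be applied conditionally on $X$, giving the criteria stated in Example 1.

## References

Anscombe, F. J. (1961). Examination of residuals. *Proceedings of the Fourth Berkeley Symposium* **1**, 1-36.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics* **14**, 187-214.

Bondell, H. D. and Reich, B. J. (2008). Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics* **64**, 115-123.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* **51**, 62-95.

Fan, Z., Guan, L., Shen, Y., and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

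Fan, Z., Shen, Y., Wang, H., and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. Preprint (bibliographic details not verified).

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* **50**, 265-289.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* **46**, 2844-2870.

Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association* **110**, 175-194.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Annals of Statistics* **17**, 722-740.

McCullagh, P. and Pregibon, D. (1987). k-statistics and dispersion effects in regression. *Annals of Statistics* **15**, 202-219.

Mukherjee, S., Sen, B., and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

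O'Connor, L. J., Schoech, A. P., Hormozdiari, F., Gazal, S., Patterson, N., and Price, A. L. (2019). Extreme polygenicity of complex traits is explained by negative selection. *American Journal of Human Genetics* **105**, 456-476.

Shen, X. and Huang, H.-C. (2010). Grouping pursuit through a regularization solution surface. *Journal of the American Statistical Association* **105**, 727-739.

Wang, W., Wu, S., Zhu, Z., Zhou, L., and Song, P. X.-K. (2022). Supervised homogeneity fusion: a combinatorial approach. arXiv:2201.01036.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48**, 1981-2007.

Zamir, R. (1998). A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory* **44**, 1246-1250.
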